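# A short proof of root-n consistency of the truncated Kozachenko–Leonenko entropy estimator on the line

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Tsybakov and van der Meulen that the nearest neighbour entropy estimator on the line, truncated at $n^{-1/2}$, has mean squared error $O(1/n)$. We assume only that the density $f$ is Lipschitz and satisfies their tail condition $\int f e^{-bf}=O(1/b)$. The proof writes the estimator as an integral of counts of isolated points and uses one second moment bound for these counts. An example shows that their smoothness assumption must be read, as in their proof, uniformly over the line.

AMS Subject Classification: 62G05, 62G20

Key words: entropy, nearest neighbours, $\sqrt n$-consistency, isolated points

## 1. Introduction

Given independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R$, we wish to estimate

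$$H(f)=-\int f(x)\ln f(x)\,dx. \tag{1.1}$$

Put $R_i=\min_{j\ne i}|X_i-X_j|$, $a_n=n^{-1/2}$ and $\rho_i=\min(R_i,a_n)$. Let $\gamma=\exp(C_E)$, where $C_E=-\int_0^\infty e^{-t}\ln t\,dt$ is Euler's constant. The estimator studied here is

$$H_n=\frac1n\sum_{i=1}^n\ln\{2\gamma(n-1)\rho_i\}. \tag{1.2}$$

Its untruncated form is due to Kozachenko and Leonenko (1987). Tsybakov and van der Meulen (1992), cited below as TM, proved that $H_n$ is $\sqrt n$-consistent in mean square for a class of smooth densities with light tails. They split the bias into three integrals, and obtain the variance from the joint law of two nearest neighbour distances, treated region by region. Later work on rates falls into two groups.

1) *Without truncation.* Singh and Póczos (2016), Delattre and Fournier (2017) and Berrett, Samworth and Yuan (2019) work in any dimension, under other conditions on the tails and the local behaviour of $f$. Jiao, Gao and Han (2018) treat Hölder densities on a torus. For Lipschitz densities in dimension one, their bound on the root mean squared error is $O(n^{-1/2}\ln n)$.

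2) *With truncation.* The closest work is that of Zhao and Lai (2020). In dimension one they assume a bounded second derivative and TM's tail condition, truncate at $n^{-1/3}$, and obtain the smaller bias $O(n^{-2/3}\ln n)$. Their proof separates a central region from a tail region. Their variance bound follows the Efron–Stein approach of Biau and Devroye (2015), and it already contains the rate in Theorem 2 below. They also noted that TM's positivity assumption and condition (B2), recalled in Section 2, can be dropped.

Our proof starts from the observation that $H_n$ is an integral, over the radius $r$, of the proportion of sample points with no neighbour within distance $r$. Minkowski's inequality then lets us work with one radius at a time. At a fixed radius, the dependence between points is handled by $1-p-p'\le(1-p)(1-p')$. We need no partition of the line, no joint density of distances and no Efron–Stein inequality. The second derivative of $f$ is never used.

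The ingredients are classical. Comparing the tail of $R_i$ with an exponential tail goes back to Kozachenko and Leonenko, and both TM and Delattre and Fournier integrate such tails against $dr/r$. Conditional centring is the projection device of Hoeffding (1948). Lemma 1 is a variant of the usual second moment calculation for isolated vertices (see Penrose (2003)). Maurer (2022) bounds the variance of the proportion of isolated points by $O(1/n)$ uniformly in $r$, whereas we need a bound whose square root can be integrated against $dr/r$.

## 2. The results

We use three conditions.

(C1) $|f(x)-f(y)|\le L|x-y|$ for all $x,y\in\mathbb R$.

(C2) $\int f(x)e^{-bf(x)}dx\le K/b$ for all $b>0$.

(C3) $\int f(x)\ln^2 f(x)\,dx<\infty$.

Throughout, $n\ge4$, the variable $X$ has density $f$, and the constants $C$ depend only on $L$.

Under (C1), the graph of $f$ lies above a triangle of height $f(x)$ and area $f^2(x)/L$, so

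$$f^2(x)\le L. \tag{2.1}$$

Under (C2), $P\{f(X)\le t\}\le e\,Ee^{-f(X)/t}\le eKt$ for $t>0$. Hence (C1) and (C2) together imply (C3), and in particular $H(f)$ is finite.

**Theorem 1.** *Under* (C1) *and* (C2),
$$|EH_n-H(f)|\le CK/\sqrt n .$$

**Theorem 2.** *Under* (C1) *and* (C3),
$$\operatorname{Var}H_n\le C\,(1+E\ln^2f(X))/n .$$

Adding the variance to the squared bias gives the main result.

**Corollary.** *Under* (C1) *and* (C2),
$$E\big(\sqrt n\,[H_n-H(f)]\big)^2=O(1),\qquad n\to\infty .$$

Let us compare this with the main result of TM, which has the following hypotheses.

- (A0): $\int f|\ln f|<\infty$.
- (A1): $f$ is positive and twice continuously differentiable.
- (A2): our condition (C2).
- (B2): for some $a>0$ and $j=1,2,3$, the integral $\int f\,(f^*/f)^j(1+\ln^2f)$ is finite, where $f^*(x)=\sup_{|z-x|\le a}f(z)$.

TM use (A1) with a bound $|f''|\le M$ on the whole line, in their inequalities (3.5) and (3.6). Such a bound implies (C1). Indeed, Taylor's formula gives $1\ge\int_{x-1}^{x+1}f\ge2f(x)-M/3$, and $f(x\pm1)\ge0$ gives $|f'(x)|\le f(x)+M/2$. Their variance theorem, on which their main result rests, assumes (C1) explicitly, and (B2) implies (C3). Thus the three statements above contain the corresponding three statements of TM.

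Some uniformity in (A1) is indispensable: without it, the main result would be false.

**Proposition.** *There is a positive, infinitely differentiable density satisfying* (A0), (A2) *and* (B2) *for which* $\limsup_n\sqrt n\,(EH_n-H(f))=\infty$.

The Proposition plays no part in the proofs of the theorems.

## 3. Proof of Theorem 1

For $r>0$ put

$$I_i(r)=\mathbf 1\{R_i>r\},\qquad p_r(x)=\int_{x-r}^{x+r}f(t)\,dt,\qquad q_r(x)=(1-p_r(x))^{n-1},$$

so that $E(I_i(r)\mid X_i)=q_r(X_i)$. For $\lambda,\rho>0$ we have

$$\ln(\gamma\lambda\rho)=\int_0^\infty\big(\mathbf 1\{r<\rho\}-e^{-\lambda r}\big)\frac{dr}{r}. \tag{3.1}$$

For $\rho=1/\lambda$ this is the definition of $C_E$, integrated by parts, and both sides have derivative $1/\rho$ in $\rho$.

Apply (3.1) with $\rho=\rho_i$ and $\lambda=2(n-1)f(X_i)$, both almost surely positive. Add and subtract $q_r(X_i)$ for $r<a_n$, and average over $i$. This gives

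$$H_n=\frac1n\sum_{i=1}^n\big(\beta(X_i)-\ln f(X_i)\big)+\int_0^{a_n}D(r)\frac{dr}{r}, \tag{3.2}$$

where

$$D(r)=\frac1n\sum_{i=1}^n\big(I_i(r)-q_r(X_i)\big),$$

$$\beta(x)=\int_0^{a_n}\big(q_r(x)-e^{-2(n-1)rf(x)}\big)\frac{dr}{r}-\int_{a_n}^\infty e^{-2(n-1)rf(x)}\frac{dr}{r}.$$

*Estimation of $\beta$.* This step uses only (C1), which gives

$$|p_r(x)-2rf(x)|\le Lr^2. \tag{3.3}$$

Put $u=1-p_r(x)$ and $v=e^{-2rf(x)}$. Since $0\le e^{-t}-1+t\le t^2/2$ for $t\ge0$, (3.3) and (2.1) yield

$$|u-v|\le Lr^2+2r^2f^2(x)\le3Lr^2,\qquad \max(u,v)\le e^{-2rf(x)+Lr^2}.$$

For $r\le a_n$ we have $nr^2\le1$. As $2(n-2)\ge n$, it follows that

$$\max(u,v)^{n-2}\le e^Le^{-nrf(x)},\qquad r\le a_n. \tag{3.4}$$

By the mean value theorem, $|u^{n-1}-v^{n-1}|\le Cnr^2e^{-nrf(x)}$ for these $r$. Therefore

$$|\beta(x)|\le C\int_0^{a_n}nr\,e^{-nrf(x)}dr+\int_{a_n}^\infty e^{-nrf(x)}\frac{dr}{r}. \tag{3.5}$$

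*Estimation of the bias.* We have $ED(r)=0$ and $E|D(r)|\le2E(1-q_r(X))\le Cnr$. By Fubini's theorem the last term of (3.2) has mean zero, so $EH_n-H(f)=E\beta(X)$. Condition (C2) says that $Ee^{-nrf(X)}\le K/(nr)$, and (3.5) gives

$$E|\beta(X)|\le CKa_n+\frac{K}{na_n}=\frac{(C+1)K}{\sqrt n}.\qquad\blacksquare$$

## 4. Proof of Theorem 2

We bound the two terms of (3.2) separately. The dependence between the nearest neighbour distances enters only through the following lemma.

**Lemma 1.** *For every density $f$ and every $r>0$,*
$$ED^2(r)\le4A,\qquad\text{where } A=E\big[p_{2r}(X)(1-p_r(X))^{n-2}\big].$$

*Proof.* Write $I_i=I_i(r)$, $p_i=p_r(X_i)$, $q_i=q_r(X_i)$, $s_i=(1-p_i)^{n-2}$ and $\xi_i=I_i-q_i$. Note that $s_i-q_i=p_is_i$ and $Ep_1s_1\le A$. First,

$$E\xi_1^2=Eq_1(1-q_1)\le nEp_1s_1\le nA .$$

Next, let $E'$ denote expectation given $X_1,X_2$. If $|X_1-X_2|>2r$, the intervals of radius $r$ around $X_1$ and $X_2$ are disjoint. Then $E'I_1=s_1$, $E'I_2=s_2$ and $E'I_1I_2=(1-p_1-p_2)^{n-2}\le s_1s_2$. Hence

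$$E'\xi_1\xi_2\le(s_1-q_1)(s_2-q_2)\le p_1s_1 .$$

If $|X_1-X_2|\le2r$, we use $\xi_1\xi_2\le I_1+q_1$, which gives $E'\xi_1\xi_2\le2s_1$. Given $X_1$, this second case has probability $p_{2r}(X_1)$. Thus $E\xi_1\xi_2\le A+2A$, and

$$ED^2(r)=\frac1nE\xi_1^2+\frac{n-1}{n}E\xi_1\xi_2\le4A.\qquad\blacksquare$$

*Estimation of the integral in* (3.2). Let $T$ be a standard exponential variable independent of $X$. The variable $Y=\ln T-\ln f(X)$ has density

$$\varphi(y)=E\big[e^yf(X)\exp(-e^yf(X))\big].$$

For $r\le a_n$, Lemma 1, (3.3) and (3.4) give

$$ED^2(r)\le C\,E\big[(rf(X)+r^2)e^{-nrf(X)}\big]\le C\Big(\frac{\varphi(\ln(nr))}{n}+r^2\Big).$$

Write $\|Z\|=(EZ^2)^{1/2}$. By Minkowski's inequality and the substitution $y=\ln(nr)$,

$$\Big\|\int_0^{a_n}D(r)\frac{dr}r\Big\|\le\int_0^{a_n}\|D(r)\|\frac{dr}r\le\frac C{\sqrt n}\Big(\int_{-\infty}^\infty\sqrt{\varphi(y)}\,dy+1\Big). \tag{4.1}$$

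By the Cauchy–Schwarz inequality,

$$\Big(\int\sqrt{\varphi(y)}\,dy\Big)^2\le\int\frac{dy}{1+y^2}\cdot E(1+Y^2)\le C\,(1+E\ln^2f(X)). \tag{4.2}$$

*Estimation of the sum in* (3.2). Since $na_n^2=1$ and $na_n\ge1$, (3.5) gives

$$|\beta(x)|\le C+\int_{f(x)}^\infty e^{-t}\frac{dt}t\le C+1+|\ln f(x)| .$$

The first term of (3.2) is an average of $n$ i.i.d. variables, so its variance is at most $C(1+E\ln^2f(X))/n$. Together with (4.1) and (4.2), this proves Theorem 2. $\blacksquare$

## 5. Proof of the Proposition

We add to a fixed density a sequence of oscillations, each of which lowers the entropy but is too fast to be detected at a prescribed sample size.

Let $G(x)=1/(1+e^{-x})$ and $g=G'=G(1-G)$. Then $|g'|\le g$, $e^{-|x|}/4\le g(x)\le e^{-|x|}$, and

$$\int ge^{-bg}=\int_0^1e^{-bt(1-t)}dt\le4/b .$$

Hence every density lying between $g/2$ and $2g$ satisfies (A0), (A2) and (B2).

For $j\ge1$ fix a nonzero smooth function $\chi_j$, symmetric about $2j$ and supported in $(2j-1,2j+1)$, with $0\le\chi_j\le g/2$. For frequencies $\omega_j$ to be chosen, put

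$$v_j(x)=\chi_j(x)\sin(\omega_j(x-2j)),\qquad f_j=g+v_1+\dots+v_j,\qquad f=\lim_j f_j ,$$

with $f_0=g$. By symmetry $\int v_j=0$. So $f$ and all the $f_j$ are smooth densities between $g/2$ and $2g$, and each $f_j$ is Lipschitz. Let $\delta_j=\frac18\int\chi_j^2$, and let $E_j$ denote expectation under $f_j$.

Two things happen as $\omega_j\to\infty$ with the earlier frequencies fixed. First, since $(t\ln t)''\ge1$ on $(0,1]$, the Riemann–Lebesgue lemma gives

$$H(f_{j-1})-H(f_j)\ge\int v_j\ln g+\frac12\int v_j^2\longrightarrow2\delta_j .$$

Second, $E_jH_n-E_{j-1}H_n\to0$ for each fixed $n$. To see this, expand $\prod_{l\le n}(f_{j-1}+v_j)(x_l)$. The difference becomes a finite sum of integrals, each of a fixed function against a nonempty product of sines in distinct variables. These functions are dominated by $|H_n|\prod_l2g(x_l)$, which is integrable by Theorem 2 applied to $g$. So the Riemann–Lebesgue lemma applies again.

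Now proceed by induction on $j$. Using Theorem 1 for $f_{j-1}$, choose $n_j\ge(j/\delta_j)^2$ such that

$$E_{j-1}H_{n_j}\ge H(f_{j-1})-\delta_j/4 .$$

Then choose $\omega_j$ so large that

$$H(f_j)\le H(f_{j-1})-\delta_j,\qquad |E_jH_{n_i}-E_{j-1}H_{n_i}|\le2^{-j-1}\delta_i\quad(1\le i\le j).$$

By dominated convergence, the limit density $f$ satisfies $H(f)\le H(f_{j-1})-\delta_j$ and $EH_{n_j}\ge E_{j-1}H_{n_j}-\delta_j/2$. Consequently

$$EH_{n_j}-H(f)\ge\frac{\delta_j}4\ge\frac{j}{4\sqrt{n_j}}.\qquad\blacksquare$$

## 6. Conclusion

For Lipschitz densities on the line that satisfy (C2), the $\sqrt n$-consistency of $H_n$ follows from the identity (3.2), the pointwise bound (3.5) and Lemma 1. The proof of the lemma uses only that balls of radius $r$ with centres more than $2r$ apart are disjoint, so the lemma also holds in $\mathbb R^d$. The other estimates were made for $d=1$, and we claim no rate in higher dimensions.
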